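# The Price of a Fixed ETF Classifier in Imbalanced Learning: Is Knowing the Optimal Geometry Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse suggests that the last layer of a classification network can be fixed as a simplex equiangular tight frame (ETF). The theory behind this practice treats the features as free variables, so it cannot distinguish one rotation of the ETF from another. We determine what fixing the classifier costs when the features come from a ReLU layer trained with weight decay. For arbitrary inputs and logits, we give a formula for the weight norm that a wide network with a fixed ETF needs. For a randomly rotated ETF the formula is dual to a Gaussian width. It shows that this classifier is equivalent, up to absolute constants, to a learnable classifier restricted to be subgaussian. With $K$ classes, fixing the classifier multiplies the squared norm by at most $2(K-1)$.

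We then show that nearly the same factor can be lost in training samples. On an explicit task with one trainable hidden layer, a constant number of samples per class makes every minimum-norm network with a learnable classifier exactly correct on every test input. Its classifier is exactly a simplex ETF, whatever the imbalance. Yet a wide network whose ETF is fixed in advance has asymptotically no lower test loss than a constant predictor until it sees $K/\mathrm{polylog}\,K$ samples per class. On a long-tailed version of the task, the two test errors on the minor classes are $0$ and $1-o(1)$.

## 1 Introduction

Late in training on a balanced dataset, the class means of the last-layer features and the classifier vectors approach a common simplex ETF [2]. Imbalance can destroy this structure by merging the classifier vectors of minor classes [3]. Yang et al. [1] therefore proposed to draw a random ETF, fix it, and train only the backbone. They proved that neural collapse is then optimal in the layer-peeled model for all class sizes, and concluded that the classifier need not be learned.

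Their argument rests on a premise: an over-parameterized backbone can point its features anywhere, so only the angles between the classifier vectors matter. The layer-peeled model builds this premise in. A real backbone is different, because its last nonlinearity acts coordinatewise. Rotating the ETF changes which classes each neuron votes for, and hence which functions are cheap under weight decay. This leads to the question:

*If we know the geometry of the optimal classifier exactly, how much can we lose by not learning it?*

To answer it we keep the last ReLU layer in the model. A learnable classifier lets a useful neuron choose its output direction. A fixed classifier gives the direction first, and the neuron must do its best in that direction. The first mechanism is governed by the radius of a certain set, and the second by its mean width. The two can differ by a factor of order $\sqrt K$. This is enough to change whether the cheapest way to fit the data is to learn the true features or to memorize.

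Our contributions are as follows:

- We determine the cost of a wide fixed ETF for arbitrary inputs and logits. We characterize the random ETF through subgaussian classifiers, and bound the price of fixing it by $2(K-1)$ (Theorem 1).
- We give a task on which a learnable classifier achieves exact recovery from $O(1)$ samples per class. The logits collapse on test data and the learned classifier is a simplex ETF (Theorem 2).
- On the same task, a wide fixed ETF needs $K/\mathrm{polylog}\,K$ samples per class, for every weight decay and every class reweighting. It can also misclassify almost all minor-class test points when the learnable classifier makes no error (Theorem 3).

## 2 Related Work

**Fixed Classifiers.** Hadamard matrices [4], regular polytopes [5] and simplex ETFs [6, 1] have all been used successfully as fixed classifiers. The closest work to ours is by Gao et al. [7]. They argue that fixed directions can harm generalization, learn a rotation of the ETF, and analyze their method through stability. The idea that the rotation matters is theirs. We prove a lower bound for fixed rotations and determine the worst-case price in weight norm.

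**Weight Decay in Function Space.** With a learnable output layer, weight decay induces a variation norm [8, 9]. Its multi-output form encourages outputs to share neurons [10]. Theorem 1 gives the counterpart for a fixed output layer. Differences in norm are also known to produce differences in sample complexity between depths [11].

**Sharing Across Classes.** Learned linear representations help when the classes or tasks have low-rank structure [12, 13]. Our separation has a different source. The optimal classifier has full rank $K-1$ and, up to scale, the same Gram matrix as the fixed one.

**Recovery and Memorization.** Wang et al. [14] use dual certificates to recover planted neurons in single-output networks. We follow this strategy with a new certificate for a growing number of neurons and outputs. Our memorization lemma adapts the Hermite construction of Bubeck et al. [15] to exact fitting of arbitrary targets.

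## 3 Preliminaries

We write $c,C$ for positive absolute constants that may change between occurrences. We write $e_k$ for one-hot vectors, $\sigma(t)=\max(t,0)$, and $P=I_K-\mathbf 1\mathbf 1^T/K$.

### 3.1 The Last Two Layers

We consider
$$f(x)=W^T\sigma(Vx+\beta)+b=\sum_{j=1}^d u_j\,\sigma(\langle v_j,x\rangle+\beta_j)+b .$$
The columns of $W\in\mathbb R^{d\times K}$ are the classifier vectors, and $u_j,v_j$ are the rows of $W,V$. The input $x$ may be the output of any earlier layers. The training objective is
$$\sum_{i=1}^N\|f(x_i)-e_{y_i}\|^2+\lambda\left(\|V\|_F^2+\|W\|_F^2\right).\tag{1}$$
With a learnable classifier we minimize over all parameters. With a fixed classifier we minimize over $V,\beta,b$. The case $\lambda=0$ means minimizing the penalty subject to zero training loss.

### 3.2 Fixed ETF Classifiers

We call $W$ a *simplex ETF* if $W^TW=P$. For a fixed classifier, any other scale amounts to a change of $\lambda$.

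**Definition 1 (ETF of type $\mu$).** Let $\mu$ be either $\mathcal N=N(0,P)$, or a symmetric distribution with covariance $P$ on the sphere of radius $\sqrt{K-1}$. Let $G\in\mathbb R^{d\times K}$ have independent rows with law $\mu$. An *ETF of type $\mu$* is $W=G(G^TG)^{-1/2}$, with the inverse taken on $\mathbf 1^\perp$.

Type $\mathcal N$ is the uniformly rotated ETF. Every other orientation, such as an axis-aligned or Hadamard one, also defines a type. Pick a row of the given ETF with probability proportional to its squared norm, rescale it, and give it a random sign.

### 3.3 The Cost of a Logit Matrix

Fix inputs $x_1,\dots,x_N$. We center the $N\times K$ logit matrix $Z$ so that its rows and columns sum to zero. Let $R_W(Z)$ be the infimum of $\|V\|_F^2$ over networks with classifier $W$ and centered logits $Z$. A learnable classifier with the same norm as an ETF has cost
$$R_{\rm learn}(Z)=\inf\{R_W(Z):\ d\ge1,\ \|W\|_F^2=K-1\}.$$

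Let $\mathcal A\subset\mathbb R^N$ consist of the centered vectors $(\sigma(\langle v,x_i\rangle+\beta))_i$ with $\|v\|\le1$ and $\beta\in\mathbb R$. It is compact and contains $0$. Let $\|\cdot\|_{\mathcal A}$ be the norm on its span with unit ball $\mathrm{conv}(\mathcal A\cup-\mathcal A)$. This is the usual cost of a single-output network.

The realizable logit matrices form the space $\mathcal Z=\mathrm{span}\{au^T:a\in\mathcal A,\ u\perp\mathbf 1\}$. For $\Lambda,Z\in\mathcal Z$ define
$$\varphi_\Lambda(u)=\max_{a\in\mathcal A}a^T\Lambda u,\qquad \|\Lambda\|_\mu^2=\mathbb E_{u\sim\mu}\,\varphi_\Lambda(u)^2,\qquad R_\mu(Z)=\max_{\|\Lambda\|_\mu\le1}\langle\Lambda,Z\rangle^2 .$$
Thus $\|\Lambda\|_{\mathcal N}$ is the root-mean-square Gaussian width of the set $\Lambda^T\mathcal A$.

Finally, the *subgaussian constant* $\kappa(W)$ is the least $\kappa$ such that $\frac1d\sum_j\exp(d\langle u_j,e\rangle^2/\kappa^2)\le2$ for all unit vectors $e$.

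## 4 Main Results

### 4.1 The Price of a Fixed ETF

**Theorem 1.** *Fix any inputs $x_1,\dots,x_N$ and any type $\mu$.*

*(a) Let $0<\varepsilon<1/2$, and let $W$ be an ETF of type $\mu$ with $d\ge(NK/\varepsilon)^C$. With probability at least $1-\varepsilon$, simultaneously for all $Z\in\mathcal Z$,*
$$(1-\varepsilon)R_\mu(Z)\le R_W(Z)\le(1+\varepsilon)R_\mu(Z).$$

*(b) For all $Z\in\mathcal Z$,*
$$R_{\rm learn}(Z)\le R_\mu(Z)\le2(K-1)R_{\rm learn}(Z).$$

*(c) For all $Z\in\mathcal Z$, with infima over classifiers of all widths,*
$$c\inf_W\kappa(W)^2R_W(Z)\le R_{\mathcal N}(Z)\le C\inf_W\kappa(W)^2R_W(Z).$$

*(d) For all $Z\in\mathcal Z$, with $g\sim\mathcal N$,*
$$\frac{c}{\log^2(N+1)}\,\mathbb E\|Zg\|_{\mathcal A}^2\le R_{\mathcal N}(Z)\le2\,\mathbb E\|Zg\|_{\mathcal A}^2 .$$

*Proof.* See Appendix A. $\square$

**Remark 1.** Part (c) says when a random ETF is enough. It matches learning up to a constant exactly when some near-optimal network has a classifier with $\kappa(W)=O(1)$. Part (d) says what is lost otherwise. Up to logarithms, the network pays as if each random projection of its logits were fitted by a separate network, with no shared neurons.

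**Remark 2.** Free features can hide this price. For orthonormal inputs, $\mathcal A$ is the unit ball of $\mathbf 1^\perp\subset\mathbb R^N$. Then $R_\mu(Z)=\|Z\|_F^2$ for every type, and $R_{\rm learn}(Z)=\|Z\|_*^2/(K-1)$, where $\|\cdot\|_*$ is the nuclear norm. The rotation is irrelevant, and the two costs agree for balanced one-hot targets.

### 4.2 A Learnable Classifier Needs $O(1)$ Samples per Class

In our task, a class is determined by which attributes are present. The sign of each attribute is noise.

Let $M=2^r$. For $a,\ell\in\mathbb F_2^r$ put $\chi_\ell(a)=(-1)^{\langle\ell,a\rangle}$ and $c_\ell(a)=(1-\chi_\ell(a))/2\in\{0,1\}$. An input has one coordinate for each $\ell\ne0$. A sample from *cluster* $a$ has $x_\ell=\pm c_\ell(a)$, with independent uniform signs.

The major class, labeled $0$, is the union of the clusters in a set $S$ satisfying
$$0\in S,\qquad |S|\le\sqrt M,\qquad |s_\ell|\le2\sqrt{|S|\log M}\quad(\ell\ne0),\qquad\text{where } s_\ell=\sum_{a\in S}\chi_\ell(a).\tag{2}$$
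Such sets exist in every size up to $\sqrt M$. Take a random set, apply Hoeffding's inequality, and translate the set to contain $0$.

The remaining clusters are listed in uniformly random order as $a_1,\dots,a_{K-1}$, and cluster $a_k$ is minor class $k$. Thus $K=M-|S|+1$. When $S=\{0\}$, every class is a single cluster.

The training set has $n_a$ independent samples from cluster $a$. A *minor test sample* $(x,y)$ is a fresh sample from a uniformly chosen minor class. From now on $K$ is sufficiently large, and $o(1)$ refers to $K\to\infty$.

**Theorem 2.** *There is an absolute constant $n_*$ with the following property. Suppose $n_a\ge n_*$ for $a\notin S$ and $n_a\ge n_*|S|$ for $a\in S$. With probability at least $1-e^{-cK}$, for every $d\ge2(M-1)$, every global minimizer of (1) with a learnable classifier and $\lambda=0$ satisfies:*

*(a) $f(x)=e_y$ for every possible input $x$ of every class $y$.*

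*(b) If $S=\{0\}$, then $W^TW=(4/\sqrt K)P$, so $W$ is a scaled simplex ETF. For general $S$, the Gram matrix of the minor classifier vectors is that of a scaled simplex ETF, up to relative error $C\log K/\sqrt K$ in operator norm.*

*Proof.* See Appendix B. $\square$

**Remark 3.** Let $S=\{0\}$. After projection onto the span of the classifier, the features collapse exactly, on test data as well as training data. Moreover, learning only the rotation suffices. Part (b) shows that restricting $W$ to scaled ETFs leaves the set of minimizers unchanged.

### 4.3 A Fixed ETF Needs Nearly $K$ Samples per Class

Let $\mathcal E(f)=\mathbb E\|f(x)-e_y\|^2$ on a minor test sample. The best constant predictor has loss $\mathcal E_0=1-1/(K-1)$. Let $n$ be the average number of training samples in a minor class.

**Theorem 3.** *Let $W$ be chosen independently of the order $a_1,\dots,a_{K-1}$ and of the training set.*

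*(a) Let $W$ be any simplex ETF of any width, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, for all $V,\beta,b$,*
$$\mathcal E(f)\ge\mathcal E_0-C\|V\|_F\sqrt{\frac{\log K}{\varepsilon K}} .$$

*For the next two parts, let $C_0$ be a sufficiently large absolute constant. Let $W$ be an ETF of any type with $d\ge K^{C_0}$, and let $n_a\le M^3$ for $a\in S$. With probability $1-o(1)$, the following hold for every $\lambda\ge0$ and every global minimizer of (1) with $W$ fixed.*

*(b) If $n\le K/\log^{C_0}K$, then $\mathcal E(f)\ge\mathcal E_0-o(1)$. This remains true if the training samples are given arbitrary positive weights.*

*(c) Suppose $|S|=\lfloor\sqrt M\rfloor$, $n_a=M^3$ for $a\in S$, and $n\le K^{1/4}/\log^{C_0}K$. Then $f_0(x)>f_y(x)$ with probability $1-o(1)$ on a minor test sample. In particular, the test error on the minor classes is $1-o(1)$.*

*Proof.* See Appendix C. $\square$

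**Remark 4.** Let $S=\{0\}$. Rescaling the network of Theorem 2 gives a simplex ETF that attains $\mathcal E=0$ with $\|V\|_F^2<16$. By (a), with probability $0.9$ an ETF chosen in advance needs $\|V\|_F^2\ge cK/\log K$ even to attain $\mathcal E\le1/2$. So the factor in Theorem 1(b) is attained up to $O(\log K)$ by two classifiers with the same Gram matrix. Memorizing the training set costs only $n\,\mathrm{polylog}\,K$, which is why the fixed classifier fails in (b).

**Remark 5.** The failure is not specific to the squared loss. If the loss in (1) is cross entropy and $\lambda\ge K^{-10}$, then under the hypotheses of (b) the test cross entropy is at least $\log(K-1)-o(1)$. This is the value of a uniform guess among the minor classes. The proof is in Appendix C.3.

## 5 Conclusion

We have determined the cost of a wide fixed ETF classifier behind a ReLU layer. A random ETF is as good as any subgaussian classifier up to a constant, and loses at most a factor $2(K-1)$ against an unrestricted one. Nearly this whole factor can appear in the number of samples per class, even when the learned classifier is itself an exact ETF. Knowing the geometry of the classifier is therefore not a substitute for learning its rotation. Appendix D discusses the limitations of these results.

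## Appendix A. Proof for Theorem 1

Let $\mathrm{rad}(\Lambda)=\max_{a\in\mathcal A}\|\Lambda^Ta\|$, which is a norm on $\mathcal Z$. The function $\varphi_\Lambda$ is nonnegative, positively homogeneous and $\mathrm{rad}(\Lambda)$-Lipschitz. Since $\mu$ is symmetric with covariance $P$, we have $\mathbb E\,\sigma(\langle e,u\rangle)^2=1/2$ for unit $e\perp\mathbf 1$. Hence $\|\cdot\|_\mu$ is a norm and
$$\|\Lambda\|_\mu^2\ge\mathrm{rad}(\Lambda)^2/2.\tag{3}$$
Any network with centered logits $Z$ satisfies
$$\langle\Lambda,Z\rangle\le\sum_j\|v_j\|\varphi_\Lambda(u_j)\le\|V\|_F\Big(\sum_j\varphi_\Lambda(u_j)^2\Big)^{1/2}.\tag{4}$$

**Part (a).** It suffices to prove the claim for small $\varepsilon$ with relative error $O(\varepsilon)$. Let $q=NK\ge\dim\mathcal Z$. Split the rows into $2q$ reserve blocks of size $\lfloor\varepsilon d/(2q)\rfloor$ and one main block.

Let $\mathcal F$ consist of the functions $\varphi_\Lambda$ with $\mathrm{rad}(\Lambda)=1$ and the functions $\sigma(\langle e,\cdot\rangle)$ with unit $e\perp\mathbf 1$. Write $g_j$ for the rows of $G$. For $\varphi\in\mathcal F$, the variable $\varphi(g_j)^2\le\|g_j\|^2$ has subexponential norm at most $CK$.

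Both parameter sets have $(1/d)$-nets of size at most $(3d)^q$, in the norms $\mathrm{rad}$ and $\|\cdot\|$ respectively. Moving to the net changes $\varphi(g_j)^2$ by at most $2\|g_j\|^2/d$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-\varepsilon$:

- $\max_j\|g_j\|^2\le\sqrt d$;
- for every $\varphi\in\mathcal F$, the average of $\varphi(g_j)^2$ on every block is within $\varepsilon/K$ of its expectation.

Applying this to $\sigma(\langle\pm e,\cdot\rangle)$ gives $\|G^TG/d-P\|\le2\varepsilon/K$, and shows that $\|g_j\|^2$ averages at most $2K$ on each block. Thus $\|\sqrt d\,u_j-g_j\|\le C\varepsilon\|g_j\|/K$ and $\|u_j\|^2\le2/\sqrt d$. Each $\varphi\in\mathcal F$ is 1-Lipschitz with $\mathbb E\varphi^2\ge1/2$. So for every block $J$,
$$\sum_{j\in J}\varphi(u_j)^2=(1+O(\varepsilon))\frac{|J|}d\,\mathbb E_\mu\varphi^2.\tag{5}$$
The lower bound follows from (4) and (5).

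For the upper bound, consider the compact convex set
$$\Big\{\sum_{j\in\rm main}t_ja_ju_j^T:\ t\ge0,\ \|t\|\le1,\ a_j\in\mathrm{conv}\,\mathcal A\Big\}.$$
Its support function is $(\sum_{\rm main}\varphi_\Lambda(u_j)^2)^{1/2}\ge(1-O(\varepsilon))\|\Lambda\|_\mu$. By separation, $Z=\sum_{\rm main}t_ja_ju_j^T$ with $t\ge0$, $a_j\in\mathrm{conv}\,\mathcal A$ and $\|t\|^2\le(1+O(\varepsilon))R_\mu(Z)$.

By the Shapley–Folkman lemma, we may take $a_j\in\mathcal A$ for all but $q$ indices. Each term with $a_j\in\mathcal A$ is realized by a single neuron with $\|v_j\|\le t_j$. Set the exceptional neurons to zero. By Carathéodory's theorem, the missing sum equals $\sum_{l=1}^{q+1}a'_l\alpha_l^T$, where $a'_l\in\mathcal A$, $\alpha_l\perp\mathbf 1$ and
$$\sum_l\|\alpha_l\|\le\sqrt q\,\|t\|\max_j\|u_j\|.$$

For a reserve block $J$, (5) shows that the convex set $\{\sum_{j\in J}t'_ju_j:t'\ge0,\|t'\|\le1\}$ contains the ball of radius $c\sqrt{\varepsilon/q}$ in $\mathbf 1^\perp$. So one block realizes $a'_l\alpha_l^T$, using scaled copies of one neuron, at cost at most $Cq\|\alpha_l\|^2/\varepsilon$. The total extra cost is at most $Cq^2\|t\|^2/(\varepsilon\sqrt d)\le\varepsilon\|t\|^2$.

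**Part (b).** An ETF has $\|W\|_F^2=K-1$, so (a) gives the first inequality. By (4) and (3), any network realizing $Z$ has
$$\langle\Lambda,Z\rangle\le\|V\|_F\|W\|_F\,\mathrm{rad}(\Lambda)\le\sqrt2\,\|V\|_F\|W\|_F\|\Lambda\|_\mu .$$
This gives the second.

**Part (c).** We use Talagrand's comparison theorem [16, Section 8.6]. Suppose $\|\langle U,e\rangle\|_{\psi_2}\le\kappa$ for all unit $e$, and $T$ is bounded. Then, for standard Gaussian $g$ and $s\ge0$,
$$\sup_{t\in T}|\langle U,t\rangle|\le C\kappa\Big(\mathbb E\sup_{t\in T}\langle g,t\rangle+s\sup_{t\in T}\|t\|\Big)$$
with probability at least $1-2e^{-s^2}$.

Take $T=\Lambda^T\mathcal A$ and $U=\sqrt d\,u_j$ with $j$ uniform. Integrating the tail and using (3) gives $\sum_j\varphi_\Lambda(u_j)^2\le C\kappa(W)^2\|\Lambda\|_{\mathcal N}^2$. Now (4) gives the upper bound.

For the lower bound, take $W$ of type $\mathcal N$ and let $d\to\infty$. The functions $\exp(\langle g,e\rangle^2/9)$ with $\|e\|\le1.1$ have an integrable envelope and means below $1.2$. The uniform law of large numbers and $G^TG/d\to P$ give $\kappa(W)\le3$ with probability tending to one. Now apply (a).

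**Part (d).** For $g\sim\mathcal N$,
$$\langle\Lambda,Z\rangle=\mathbb E\langle\Lambda g,Zg\rangle\le\mathbb E\big[\|Zg\|_{\mathcal A}\max_\pm\varphi_\Lambda(\pm g)\big]\le\big(2\,\mathbb E\|Zg\|_{\mathcal A}^2\big)^{1/2}\|\Lambda\|_{\mathcal N}.$$

For the converse we use Pisier's $K$-convexity bound [17, Chapter 2]. For a normed space $X$ of dimension at most $N$, the projection onto linear functions in Gaussian $L^2(X)$ has norm at most $C\log(N+1)$.

Consider the matrices $Z'=\mathbb E[t(g)a(g)g^T]$ with $t\ge0$, $\mathbb Et^2\le1$ and $a(g)\in\mathrm{conv}\,\mathcal A$. They form a convex set with support function $\|\cdot\|_{\mathcal N}$, so its closure is $\{R_{\mathcal N}\le1\}$. The function $g\mapsto Z'g$ is the linear projection of $t(g)a(g)$. Hence $\mathbb E\|Z'g\|_{\mathcal A}^2\le C\log^2(N+1)$ on this set. $\square$

## Appendix B. Proof for Theorem 2

Write $L=\log M$. For a function $F$ of the cluster, let $\widehat F(\ell)=\mathbb E_aF(a)\chi_\ell(a)$. Means, variances and standard deviations of such functions are over uniform $a$.

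Let $\tilde x=(1,x)$, with constant coordinate $\tilde x_0=1$. For a neuron $\theta=(\beta,v)$, put
$$F_\theta(a)=\mathbb E\big[\,|\langle\theta,\tilde x\rangle|\ \big|\ a\big].$$
Let $\delta=\delta(\theta)$ be the distance from $\theta$ to the nearest coordinate axis. When $\|v\|=1$, let $\ell^*$ maximize $|v_\ell|$ and put $\Delta=(1-v_{\ell^*}^2)^{1/2}$. Then $\delta=\min(1,\sqrt{\beta^2+\Delta^2})\ge\Delta$.

### B.1 The mean response of a neuron

**Lemma 1.** *(i) For every $v$, the Fourier coefficients of $a\mapsto\mathbb E[e^{\mathrm i\langle v,x\rangle}\mid a]$ are nonnegative and sum to one.*

*(ii) If $\|v\|=1$, then $\sum_{\ell\ne0}|\widehat F_\theta(\ell)|\le2/\pi$ and $\sum_{\ell\ne0,\ell^*}|\widehat F_\theta(\ell)|\le2\Delta/\pi$.*

*(iii) If $\|v\|=1$, then $\mathrm{sd}(F_\theta)\le1/2-\delta/200$.*

*Proof.* (i) Put $p_\ell=\sin^2(v_\ell/2)$. The function equals
$$\prod_\ell(\cos v_\ell)^{c_\ell(a)}=\prod_\ell\big(1-p_\ell+p_\ell\chi_\ell(a)\big)=\mathbb E_J\,\chi_{\sum_{\ell\in J}\ell}(a),$$
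where $J$ contains each $\ell$ independently with probability $p_\ell$.

(ii) Use $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$, and apply (i) to $tv$. The bias contributes only a factor $\cos t\beta$. Frequencies other than $0$ and $\ell^*$ have total mass at most $\Pr(J\not\subset\{\ell^*\})\le\min(1,t^2\Delta^2/4)$. Since $\int_0^\infty\min(1,t^2\Delta^2/4)t^{-2}dt=\Delta$, the second bound follows. The first follows in the same way from $\Pr(J\ne\emptyset)\le\min(1,t^2/4)$.

(iii) First let $F=F_{(0,v)}$ and $Q(a)=\sum_\ell v_\ell^2c_\ell(a)\in[0,1]$. Khintchine's inequality [18] gives $\sqrt{Q/2}\le F\le\sqrt Q$.

The $c_\ell$ are pairwise independent fair bits. So $\mathbb EQ=1/2$ and $\mathbb EQ(1-Q)=(1-\sum v_\ell^4)/4\ge\Delta^2/4$. Also $F(1-F)\ge Q(1-Q)/(2\sqrt2)$. Therefore
$$\mathrm{Var}\,F\le\tfrac14-\mathbb EF(1-F)\le\tfrac14-\tfrac{\Delta^2}{12}.$$

We improve this for $0<\Delta\le1/4$. Where $c_{\ell^*}=1$, Jensen's inequality gives $F\ge|v_{\ell^*}|\ge1-\Delta^2$. Where $c_{\ell^*}=0$, we have $Q\le\Delta^2$, so $F\ge Q/(\sqrt2\Delta)$. The latter has conditional mean $\Delta/(2\sqrt2)$. Thus $2\,\mathbb EF\ge1+\Delta/10$. Since $\mathbb EF^2\le1/2$, we get $\mathrm{Var}\,F\le1/4-\Delta/20$. In all cases, $\mathrm{sd}(F)\le1/2-\Delta/48$.

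For general $\beta$, symmetry gives $F_\theta=\mathbb E[\max(|\langle v,x\rangle|,|\beta|)\mid a]$. So $0\le F_\theta-F\le|\beta|$. If $|\beta|\le\Delta/48$, then $\mathrm{sd}(F_\theta)\le1/2-\Delta/96$ and $\delta\le2\Delta$, as required.

Otherwise put $\beta'=\min(|\beta|,1/2)$, so that $\delta\le49\beta'$. The inequality $\sigma(|z|-|\beta|)\le(z^2+1)/2-\beta'$ shows that $F_\theta-|\beta|\in[0,1-\beta']$. Hence $\mathrm{sd}(F_\theta)\le(1-\beta')/2\le1/2-\delta/98$. $\square$

### B.2 Sampling errors

Let $\bar x_a$ and $\bar F_\theta(a)$ be the sample means of $x$ and $|\langle\theta,\tilde x\rangle|$ in cluster $a$. Define $\|\phi\|_{\rm emp}^2=\frac1M\sum_a\frac1{n_a}\sum_{i\in a}\phi(x_i)^2$.

**Lemma 2.** *If $n_*$ is large enough, then with probability at least $1-e^{-cM}$, for all $\theta$ and $v$,*
$$\sum_an_a\big(\bar F_\theta(a)-F_\theta(a)\big)^2\le CM\delta(\theta)^2,\qquad\sum_an_a\langle v,\bar x_a\rangle^2\le CM\|v\|^2,\tag{6}$$
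$$\|v\|/2\le\|\langle v,x-\bar x_a\rangle\|_{\rm emp}\le\|\langle v,x\rangle\|_{\rm emp}\le\|v\|.\tag{7}$$
*The constant $C$ does not depend on $n_*$.*

*Proof.* By homogeneity, it suffices to bound the first sum by $CM$ for $\theta=te_\ell+\zeta$ with $\zeta\perp e_\ell$ and $\|\zeta\|\le1$. Since $|\tilde x_\ell|$ is constant on each cluster, we may replace $|\langle\theta,\tilde x\rangle|$ by
$$\phi_\theta(x)=|t\tilde x_\ell+\langle\zeta,\tilde x\rangle|-|t||\tilde x_\ell|.$$
For $|t|\ge\sqrt M$ this depends on $t$ only through its sign, so assume $|t|\le\sqrt M$.

On every cluster, $\|\phi_\theta\|_{\psi_2}\le C$ and $\|\phi_\theta-\phi_{\theta'}\|_{\psi_2}\le C\|\theta-\theta'\|$. Hence the process
$$X(z,\theta)=\sum_a\frac{z_a}{\sqrt{n_a}}\sum_{i\in a}\big(\phi_\theta(x_i)-\mathbb E\phi_\theta(x_i)\big),\qquad\|z\|\le1,$$
has subgaussian increments, with an absolute constant, in the Euclidean metric.

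Fix $\ell$ and restrict $t$ to a unit interval. The index set then has dimension $2M$ and bounded diameter. Dudley's tail bound [16, Section 8.1] gives $\sup X\le C\sqrt M$ with probability at least $1-2e^{-M}$. A union bound over $\ell$ and the intervals proves the first inequality in (6). The same argument with $\phi=\langle v,x\rangle$ proves the second.

For unit $v$, $\|\langle v,x\rangle\|_{\rm emp}^2$ has mean $1/2$, and its weights are at most $1/(Mn_*)$. By Bernstein's inequality, it deviates by more than $1/20$ with probability at most $2e^{-cMn_*}$. A $1/4$-net of size $9^M$ then places it in $[0.4,0.6]$ for all unit $v$. By (6), centering within clusters subtracts at most $C/n_*$. This proves (7). $\square$

### B.3 A dual certificate

Let $Y$ be the $M\times K$ matrix whose row $a$ is the one-hot label $e_{y(a)}$ of cluster $a$. Fourier expansion gives the unique representation
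$$e_{y(a)}=b^*+\sum_{\ell\ne0}\alpha_\ell c_\ell(a),\qquad\alpha_\ell=-\tfrac2MY^T\chi_\ell.\tag{8}$$
Since $c_\ell(a)=|x_\ell|=\sigma(x_\ell)+\sigma(-x_\ell)$, this is a network with $2(M-1)$ neurons. After balancing the two weights of each neuron, its penalty is $4\sum_\ell\|\alpha_\ell\|$.

Put $\nu_\ell=\|Y^T\chi_\ell\|$ and $\hat\alpha_\ell=\alpha_\ell/\|\alpha_\ell\|$. For distinct nonzero $\ell,\ell'$,
$$\nu_\ell^2=M-|S|+s_\ell^2,\qquad\langle Y^T\chi_\ell,Y^T\chi_{\ell'}\rangle=s_\ell s_{\ell'}-s_{\ell+\ell'}.$$
By (2), both $|\sqrt M/\nu_\ell-1|$ and $|\langle\hat\alpha_\ell,\hat\alpha_{\ell'}\rangle|$ are at most $\eta=CL/\sqrt M$. Define
$$TF=-2\sum_{\ell\ne0}\widehat F(\ell)\hat\alpha_\ell=\frac2{\sqrt M}Y^TDF,\qquad D=\sum_{\ell\ne0}\frac{\chi_\ell\chi_\ell^T}{\sqrt M\,\nu_\ell}.$$
Then $T\mathbf 1=0$ and $Tc_\ell=\hat\alpha_\ell$. The matrix $D$ is within $\eta$ of $I-\mathbf 1\mathbf 1^T/M$ in operator norm.

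Let $\|v\|=1$ and expand $\|TF_\theta\|^2$. Every off-diagonal term has an index other than $\ell^*$. So Lemma 1 gives
$$\|TF_\theta\|^2\le4\,\mathrm{Var}\,F_\theta+2\eta\cdot\frac4\pi\cdot\frac{4\Delta}\pi\le(1-\delta/200)^2.\tag{9}$$

Next we pass to the sample. Given a function $\phi$ on the training set, let $(\psi,p)$ minimize $\|\phi(x)-\psi(a)-\langle p,x\rangle\|_{\rm emp}$, and write $\mathcal I\phi=\psi$. The minimizer is unique by (7). The map $\mathcal I$ is linear, kills linear functions of $x$, and preserves functions of the cluster. Our certificate is
$$\Psi(\theta)=T\,\mathcal I\,|\langle\theta,\tilde x\rangle|\in\mathbb R^K .$$

Take $\phi=|\langle\theta,\tilde x\rangle|$, and write $\theta=te_\ell+\zeta$ with $\|\zeta\|=\delta$. Then $\phi$ differs from a function of the cluster by at most $|\langle\zeta,\tilde x\rangle|$, which has empirical norm at most $2\delta$. The function $\langle p,x-\bar x_a\rangle$ is an orthogonal projection of this difference. So (7) gives $\|p\|\le4\delta$.

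Since $\psi(a)=\bar F_\theta(a)-\langle p,\bar x_a\rangle$, the error $E=\psi-F_\theta$ satisfies $\sum_an_aE(a)^2\le CM\delta^2$ by (6). The assumptions on $n_a$ now imply
$$\|E\|_2+\Big|\sum_{a\in S}E(a)\Big|\le C\delta\sqrt{M/n_*}.$$
Treating the minor and major coordinates separately,
$$\|Y^TDE\|\le2\|E\|_2+\Big|\sum_{a\in S}E(a)\Big|+\Big(\frac{|S|}{\sqrt M}+\eta\sqrt{|S|}\Big)\|E\|_2 .$$
Thus $\|TE\|\le C\delta/\sqrt{n_*}$. With (9) and a large enough $n_*$, we obtain
$$\|\Psi(\theta)\|\le1-\delta(\theta)/400\qquad\text{whenever }\|v\|=1.\tag{10}$$
Also, $\Psi$ is positively homogeneous, vanishes when $v=0$, and satisfies $\Psi(\pm e_\ell)=\hat\alpha_\ell$ for $\ell\ne0$.

### B.4 Exact recovery

Let $f$ have zero training loss, with neurons $\theta_j=(\beta_j,v_j)$. We compute $\sum_k(T\mathcal If_k)_k$ in two ways. By (8), it equals $\sum_\ell\|\alpha_\ell\|$. Since $\sigma(z)=(z+|z|)/2$ and $T\mathcal I$ kills affine functions, it also equals $\frac12\sum_j\langle u_j,\Psi(\theta_j)\rangle$. By (10),
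$$\|W\|_F^2+\|V\|_F^2\ge2\sum_j\|u_j\|\|v_j\|\ge2\sum_j\langle u_j,\Psi(\theta_j)\rangle=4\sum_\ell\|\alpha_\ell\|.$$

The network (8) attains this bound, so every minimizer attains equality throughout. Each of its neurons therefore has either $u_j=0$ and $v_j=0$, or
$$\beta_j=0,\qquad v_j=\pm t_je_\ell,\qquad u_j=t_j\hat\alpha_\ell$$
for some $t_j>0$ and $\ell\ne0$. Hence $f(x)=b'+\sum_\ell\alpha'_\ell|x_\ell|+Bx$ for some $b',\alpha'_\ell,B$.

The training outputs are constant within clusters, so (7) forces $B=0$. Uniqueness in (8) then gives $b'=b^*$ and $\alpha'_\ell=\alpha_\ell$. This proves (a).

It follows that, for each $\ell$ and each sign, the corresponding $t_j^2$ sum to $\|\alpha_\ell\|$. Therefore
$$W^TW=2\sum_\ell\|\alpha_\ell\|\hat\alpha_\ell\hat\alpha_\ell^T=\frac4{\sqrt M}Y^TDY .$$
If $S=\{0\}$, then $\nu_\ell=\sqrt M$ and $Y$ is a permutation matrix, so $Y^TDY=P$. In general, the minor block of $Y^TDY$ is within $\eta+|S|/M$ of $I-\mathbf 1\mathbf 1^T/(K-1)$. This proves (b). $\square$

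## Appendix C. Proof for Theorem 3

Sums over $k$ in this appendix run over the minor classes.

### C.1 Proof of part (a)

For fixed $\ell$, the variables $\chi_\ell(a_k)$ are a random permutation of fixed signs, so they are negatively associated [19]. Splitting $z\in\mathbb R^{K-1}$ into positive and negative parts shows that $\sum_kz_k\chi_\ell(a_k)$, after centering, has subgaussian norm at most $C\|z\|$. Its mean is at most $|\sum_kz_k|$ in absolute value. Thus $m(z)=\max_\ell|\sum_kz_k\chi_\ell(a_k)|$ satisfies
$$\mathbb E\,m(z)^2\le2\Big(\sum_kz_k\Big)^2+CL\|z\|^2.\tag{11}$$

Let $\tilde u_j$ be the vector of minor coordinates of $u_j$, centered to sum to zero. Then $\sum_j\|\tilde u_j\|^2\le K$. By (11) and Markov's inequality, $\sum_jm(\tilde u_j)^2\le CKL/\varepsilon$ with probability at least $1-\varepsilon$.

The mean output of neuron $j$ on cluster $a$ is $(\beta_j+F_{\theta_j}(a))/2$. Let $\bar e=\mathbb Ee_y$ on a minor test sample. Lemma 1(ii) gives
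$$\Gamma:=\mathbb E\langle f(x),e_y-\bar e\rangle=\frac{\sum_j\sum_k\tilde u_{jk}F_{\theta_j}(a_k)}{2(K-1)}\le\frac{\sum_j\|v_j\|\,m(\tilde u_j)}{\pi(K-1)}\le C\|V\|_F\sqrt{\frac L{\varepsilon K}}.\tag{12}$$
Finally, $\mathcal E(f)=\mathbb E\|f-\bar e\|^2-2\Gamma+\mathcal E_0\ge\mathcal E_0-2\Gamma$. $\square$

### C.2 Memorization is cheap

In parts (b) and (c) we have $N\le M^4$. Put $z_i=\sqrt{2/M}\,x_i$. This is a unit vector, except in cluster $0$, where it is zero. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\langle z_i,z_l\rangle|\le\rho:=C\sqrt{L/M}\qquad(i\ne l).\tag{13}$$

**Lemma 3.** *Assume (13). Let $r\in\mathbb R^N$ sum to zero, and let $r'$ be its restriction to the nonzero inputs. Then*
$$H(r):=\sup_{\|v\|\le1,\ \beta}\Big|\sum_ir_i\sigma(\langle v,z_i\rangle+\beta)\Big|\ge L^{-C}\|r'\|.$$

*Proof.* Normalize $\|r'\|=1$, and let $\tau=C\rho\sqrt L$ with $C$ large. There are two cases.

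*Large entries.* Suppose that, after possibly negating $r$, the set $I=\{i:r'_i>4\tau\}$ has $\sum_Ir_i^2\ge1/4$. Let $v=\sum_{l\in I}\epsilon_lr_lz_l$ with independent random signs. By the inequalities of Markov and Hoeffding, some choice of signs gives $\|v\|^2\le2$ and
$$\Big|\sum_{l\in I\setminus\{i\}}\epsilon_lr_l\langle z_l,z_i\rangle\Big|\le\tau\qquad\text{for all }i.$$
The function $\sigma(|\langle v,z_i\rangle|-\tau)$ is a sum of two neurons. It vanishes off $I$ and is at least $r_i/2$ on $I$. Hence $2\sqrt2\,H(r)\ge1/8$.

*Small entries.* Otherwise, let $w$ be $r'$ with all entries of magnitude above $4\tau$ set to zero. Then $\langle r',w\rangle=\|w\|^2\ge1/2$.

Let $p$ be the normalized Hermite polynomial of degree 9, and let $\Pi$ be an antiderivative of $p$. For a standard Gaussian vector $g$, define
$$\omega=\sum_lw_l\,p(\langle g,z_l\rangle)z_l,\qquad Q(t)=\sum_ir_i\,\Pi(\langle g+t\sqrt M\omega,z_i\rangle).$$
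For unit vectors, $\mathbb E\,p(\langle g,z\rangle)p(\langle g,z'\rangle)=\langle z,z'\rangle^9$. Since $N\rho^9=o(1)$, the matrices $(\langle z_i,z_l\rangle^9)$ and $(\langle z_i,z_l\rangle^{10})$ on the nonzero inputs are $I+o(1)$ in operator norm. Consequently,
$$\mathbb EQ'(0)\ge\sqrt M/4,\qquad\mathbb E\|\omega\|^2\le2,\qquad\mathbb E\langle\omega,z_i\rangle^2\le2\sum_lw_l^2\langle z_l,z_i\rangle^2\le CL^2/M .$$

Let $A=\max_i(|\langle g,z_i\rangle|+\sqrt M|\langle\omega,z_i\rangle|)$. Gaussian hypercontractivity for polynomials of degree 9, with moments of order $L$, gives $\mathbb E(1+A)^{18}\le L^C$. On $[-A,A]$,
$$\Pi(s)=\Pi(-A)+p(-A)\sigma(s+A)+\int_{-A}^Ap'(s')\sigma(s-s')\,ds' .$$
Since $r$ sums to zero, it follows that
$$\max_{|t|\le1}|Q(t)|\le C\,H(r)\,(\|g\|+\sqrt M\|\omega\|)(1+A)^9 .$$
The polynomial $Q$ has degree at most 10, so $|Q'(0)|\le C\max_{|t|\le1}|Q(t)|$. Taking expectations and applying Cauchy–Schwarz gives $\sqrt M/4\le H(r)\sqrt M\,L^C$. $\square$

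### C.3 Proof of part (b) and Remark 5

Let $Z_0$ have rows $e_{y_i}-e_0$, and let $Z$ be its centered version. Then $Z\in\mathcal Z$ by (8). The rows of $Z_0$ vanish at the zero inputs, and $\|Z_0\|_F^2\le2nM$.

We have $\sqrt{M/2}\,H(\Lambda u)=\max_\pm\varphi_\Lambda(\pm u)$. So Lemma 3 and Cauchy–Schwarz give
$$\langle\Lambda,Z\rangle=\mathbb E_\mu\langle\Lambda u,Z_0u\rangle\le L^C\,\mathbb E_\mu\big[H(\Lambda u)\|Z_0u\|\big]\le L^C\sqrt n\,\|\Lambda\|_\mu .$$
Thus $R_\mu(Z)\le nL^C$.

Apply Theorem 1(a) with $\varepsilon=1/K$. With probability $1-o(1)$, some network with classifier $W$ has zero training loss and $\|V\|_F^2\le nL^C$. Comparing with this network, every minimizer, for every $\lambda$ and all sample weights, satisfies
$$\|V\|_F^2\le B:=nL^C.\tag{14}$$
Part (a) with $\varepsilon=1/L$ now proves (b).

For Remark 5, multiply the logits of this network by $20\log K$. Its total cross entropy is then at most $NK^{-19}\le\lambda$. So every minimizer has $\|V\|_F^2\le400L^2B+1$. By Jensen's inequality, the test cross entropy is at least $\log(K-1)-\Gamma$, and (12) bounds $\Gamma$ by $o(1)$. $\square$

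### C.4 Proof of part (c)

Here $BL^CM^{-1/4}=o(1)$, provided $C_0$ is large enough. Write
$$g(x):=f(x)-f(0)=\sum_ju_jt_jh_j(x),\qquad t_j=\|v_j\|.$$
Each $h_j$ has the form $h(x)=\sigma(\langle v,x\rangle+\beta)-\sigma(\beta)$ with $\|v\|=1$. By (14), $\|t\|^2\le B$.

**Products of neurons.** We claim that, for any two such functions, the Fourier coefficients of $a\mapsto\mathbb E[hh'\mid a]$ have absolute sum at most $L^C$.

Write $h=\phi(\langle v,x\rangle)$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Choose $A=C\sqrt L$ so that $\Pr(|\langle v,x\rangle|>A\mid a)\le M^{-10}$. Replace $\phi$ by a 1-Lipschitz function $\tilde\phi$ that agrees with it on $[-A,A]$ and vanishes outside $[-2A,2A]$. Do the same for $h'$. This changes $\mathbb E[hh'\mid a]$ by $O(M^{-9})$, and the absolute sum by $O(M^{-8})$.

By Plancherel and Cauchy–Schwarz, the Fourier transform of $\tilde\phi$ has $L^1$ norm at most $C(\|\tilde\phi\|_2+\|\tilde\phi'\|_2)\le L^C$. So the modified product is a mixture of functions $e^{\mathrm i\langle sv+s'v',x\rangle}$ with total weight at most $L^C$. Lemma 1(i) proves the claim.

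**The logit of the true class.** By the claim and Cauchy–Schwarz,
$$\sum_k\mathbb E[g_k^2\mid a_k]\le L^CB\Big(\sum_{j,j'}m\big((u_{jk}u_{j'k})_k\big)^2\Big)^{1/2}.$$
Since $W^TW=P$, both $\sum_{j,j'}(\sum_ku_{jk}u_{j'k})^2$ and $\sum_{j,j'}\sum_ku_{jk}^2u_{j'k}^2$ are at most $K$. By (11), the sum in parentheses is at most $KL^2$ with probability $1-o(1)$. Therefore, on a minor test sample,
$$\mathbb E\,g_y(x)^2\le L^CB/\sqrt K=o(1).\tag{15}$$

**The logit of the major class.** Comparison with the constant network $f=e_0$ shows that the training loss is at most $2nM\le2M^2$. The input $0$ occurs $M^3$ times, so
$$\|f(0)-e_0\|^2\le2/M.\tag{16}$$
It follows that $g_0^2$ averages at most $8/M$ over the $|S|M^3$ major training samples.

We pass from these samples to the major clusters. The products $hh'$ are bounded by $M$. They have $O(M)$ parameters, with biases restricted to $[-\sqrt M,\sqrt M]$ without loss of generality. So they admit a uniform $(1/M)$-net of size $e^{CML}$. By Hoeffding's inequality, with probability $1-o(1)$, all their averages on the major samples are within
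$$CM\sqrt{\frac{ML}{|S|M^3}}\le C\sqrt L\,M^{-1/4}$$
of their expectations.

Let $\Phi(a)=\mathbb E[g_0^2\mid a]$. Since $(\sum_j|u_{j0}|t_j)^2\le B$, the average of $\Phi$ on $S$ is at most $8/M+BL^CM^{-1/4}=o(1)$.

Finally we pass to the minor clusters. By the claim, $\sum_\ell|\widehat\Phi(\ell)|\le L^CB$. By (2), the averages of $\Phi$ on $S$ and on its complement differ by at most
$$L^CB\max_{\ell\ne0}|s_\ell|\Big(\frac1{|S|}+\frac1{M-|S|}\Big)\le L^CBM^{-1/4}=o(1).$$
So $\mathbb E\,g_0(x)^2=o(1)$ on a minor test sample. Together with (15) and (16), this gives $f_0(x)\to1$ and $f_y(x)\to0$ in mean square. Hence $f_0(x)>f_y(x)$ with probability $1-o(1)$. $\square$

## Appendix D. Limitations

This study is theoretical and concerns global minimizers. It does not show that gradient descent finds them. Theorem 2 uses the squared loss on logits, and we do not analyze the normalized dot-regression loss of [1].

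Theorem 1 applies to the last ReLU layer of any backbone. Theorems 2 and 3 train only that layer and the classifier, and more trainable layers can remove the gap. For example, a trainable linear layer placed just before the ETF is a learnable classifier under another parameterization.

The factor $K$ is tight up to a logarithm for the weight norm. For the sample size we prove only the lower bound. We have not optimized the powers of $\log K$ or the exponent $1/4$. Theorem 3(c) concerns the trained logits, and does not exclude an improvement from recalibrating them after training.
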